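# Lower bounds and near-optimal conditions for clustering a union of subspaces in general position with missing data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subspace clustering, missing data, union of subspaces, sample complexity

**Abstract.** Consider $N$ incomplete columns from $K$ possibly dependent subspaces of $\mathbb R^n$ of dimensions at most $r\le n/6$. Ashraphijuo and Wang proposed to accept any subspace of the lowest dimension that fits about $Krn$ columns. We show that this test can fail under their hypotheses. For generic data and clusters much larger than the threshold, we find the sharp sampling rate at which the test stops mixing sources, and it exceeds $\sqrt n$ entries per column. If one chooses instead the subspace that fits the most columns, then every fixed matrix in general position is clustered exactly, with high probability, from $r+2$ random entries per column and $O(r(K+n\log(Nn)))$ columns per subspace. For equal dimensions $r\ge2$ and this number of entries, every method needs $\Omega(r(K+n))$ columns per subspace to recover the clusters and subspaces. If the data may depend on the sampling pattern and $r\gg\log(Kn)$, then a constant multiple of $Krn$ such columns does not suffice, even when each cluster is generic on its own.

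## 1. Introduction

Collections of images, ratings and measurements are often modeled by a matrix whose columns lie in a union of $K$ low-dimensional subspaces of $\mathbb R^n$. Subspace clustering asks which columns share a subspace. When entries are missing, a subspace that generated none of the data may still fit many columns [8,9]. The algorithm in [4] uses a super-polynomial number of columns, and the guarantees for sparse subspace clustering in [2,12] require geometric separation and limit the fraction of missing entries.

In [10], it is shown that $O(rn)$ columns per subspace suffice when the subspaces are independent, generic and of equal dimension $r$, and the columns are generic. Ashraphijuo and Wang [1] consider dependent subspaces of different dimensions. They state that a subspace of the lowest dimension is correct once it fits $K(r_{\max}+1)(n-r_{\max}+1)$ columns, given $O(\max\{r_{\max},\log n\})$ samples per column. The factor $K$ comes from the pigeonhole principle.

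In this paper, we study how far this test and this number of columns can be improved. We assume $r_{\max}\le n/6$ and two explicit rank conditions on the data, which we call general position.

- **The test (Theorem 3.5).** The statement in [1] is false as written. Suppose that a cluster of the lowest dimension $r$ has $c$ columns, sampled at rate $p$. Then a false subspace fits about $(1-p)c$ of them. For a threshold $\tau=o(c)$ that is not too small, even the weaker conclusion that the fitted columns have a single source has a sharp transition, at $(np-r)\log\frac1{1-p}=\log(c/\tau)$.
- **The number of columns (Theorem 3.6 and Corollary 3.7).** If the sampling is independent of the data, the product $Krn$ can be replaced by the sum $r(K+n)$, up to a logarithm. This needs only $r_{\max}+2$ samples per column and no genericity. For equal dimensions $r\ge2$ and $r+2$ samples, the sum is necessary.
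- **The factor $K$ (Theorem 3.8).** If the data may depend on the sampling pattern and $r\gg\log(Kn)$, then $(1-o(1))Kr(n-r)$ columns per subspace with $r+1$ samples each do not suffice. Neither do half as many with $r+2$ samples. This holds even though each cluster is generic.

To our knowledge, Theorem 3.6 is the first guarantee with nearly $rn$ columns per subspace that holds for every matrix in general position. The key step is to apply the pigeonhole principle to each sampling pattern separately, and then to make the resulting bound uniform over all subspaces.

## 2. Background

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^n$ have known dimensions $r=r_1\le\dots\le r_K\le n/6$. The columns $\mathbf u_j$ of $\mathbf U\in\mathbb R^{n\times N}$ are partitioned into sources $\mathcal I_1,\dots,\mathcal I_K$. Source $\mathcal I_k$ consists of $c_k\ge r_k$ columns in $\mathcal S_k$. Put $c=\max\{c_k:r_k=r\}$. Restriction to a set of rows $G\subset[n]$ is denoted by $|_G$, and logarithms are natural.

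Column $j$ is sampled on the rows $\omega_j$. The set of columns that a subspace $\mathcal T$ *fits* is
$$F(\mathcal T)=\{j:\mathbf u_j|_{\omega_j}\in\mathcal T|_{\omega_j}\}.$$
An $r$-dimensional subspace is *false* if it is none of the $\mathcal S_k$. In this notation, the main claim of [1] reads as follows.

**Statement 2.1** ([1, Theorem 3.4]). *Let $\tau_0=K(r_K+1)(n-r_K+1)$. Suppose that each source has at least $\tau_0$ generic columns, and that each column has more than*
$$\max\{12(\log(n(r_K+1)/\epsilon)+1),\,2r_K\}$$
*random samples. Then, with probability at least $1-\epsilon$, an $r$-dimensional subspace that fits at least $\tau_0$ columns equals some $\mathcal S_k$ and fits exactly the columns of $\mathcal I_k$.*

We take as hypotheses two rank properties that the proof in [1] uses.

**Definition 2.1.** $\mathbf U$ is in *general position* if the following hold.

- (G1) Every $r_k\times r_k$ submatrix of the columns in $\mathcal I_k$ is nonsingular.
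- (G2) If $k\ne k'$, $r_k\le r_{k'}$, $j\in\mathcal I_{k'}$ and $|G|=r_k+1$, then $\mathbf u_j|_G\notin\mathcal S_k|_G$.

We say that the columns are *generic* if the subspaces are fixed, the columns are drawn independently from densities on them, and $\mathbf U$ is almost surely in general position.

The subspaces may intersect, be nested or form arbitrarily small angles. Some condition like (G2) is needed, since two subspaces that differ in one row cannot be distinguished by a column that misses that row.

**Definition 2.2.** An *$l$-sampling* is one in which the sets $\omega_j$ are i.i.d., are independent of $\mathbf U$, have at least $l$ elements, and have a law invariant under row permutations.

This covers uniformly random $l$-subsets. It also covers independent sampling of the entries conditioned on at least $l$ samples per column, as in [1]. Let $\lambda_t$ be the probability that $\omega_j$ meets a given set of $t$ rows. Since $\lambda_t\ge1-(1-t/n)^l$,
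$$\lambda_t\ge t/n\qquad\text{and}\qquad\lambda_t\ge\tfrac12\min\{1,lt/n\}.\tag{1}$$

We use Chernoff's bound in the following form. A sum of independent indicators with mean at most $\mu$ exceeds
$$h(\mu,y)=\inf_{\theta>0}\frac{\mu(e^\theta-1)+y}{\theta}$$
with probability at most $e^{-y}$. The function $h$ is increasing in both arguments and homogeneous of degree one. Taking $\theta=\eta$ and $e^\theta=y/\mu$ gives, respectively,
$$h(\mu,y)\le(1+\eta)\mu+\frac y\eta\quad(0<\eta\le1),\qquad h(\mu,y)\le\frac{2y}{\log(y/\mu)}\quad(y>\mu).\tag{2}$$
If the mean equals $\mu$, the sum is below $(1-\eta)\mu-y/(2\eta)$ with probability at most $e^{-y}$.

We also use Bézout's inequality [6]. If $W$ is an irreducible complex affine variety and $f$ is a polynomial that does not vanish identically on $W$, then the degrees of the irreducible components of $W\cap\{f=0\}$ sum to at most $\deg f\cdot\deg W$.

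## 3. Main results

We begin with four lemmas that bound the number of columns fitted by a false subspace. In these lemmas, $\mathbf U$ is a fixed matrix in general position and the sampling is an $l$-sampling with $l\ge r_K+2$. Subspaces are taken over $\mathbb C$. Complexification preserves (G1), (G2) and the sets $F(\mathcal T)$, so the bounds apply to real subspaces as well.

An *agreement* of an $r$-dimensional subspace $\mathcal T$ is a pair $(k,G)$ with $r_k=r$, $|G|\ge r+1$ and $\mathcal T|_G=\mathcal S_k|_G$, where $G$ is maximal under inclusion.

**Lemma 3.1.** *Distinct agreements $(k,G)$ and $(k',G')$ of $\mathcal T$ satisfy $|G\cap G'|\le r$.*

**Proof.** Suppose $|G\cap G'|>r$. The subspaces $\mathcal S_k$ and $\mathcal S_{k'}$ have the same restriction to $G\cap G'$, so $k=k'$ by (G2). Choose basis matrices $\mathbf A$ of $\mathcal S_k$ and $\mathbf T$ of $\mathcal T$ with $\mathbf T|_G=\mathbf A|_G$. We also have $\mathbf T|_{G'}=\mathbf A|_{G'}\mathbf M$ for some $\mathbf M$. By (G1), $\mathbf A|_{G\cap G'}$ has rank $r$, so $\mathbf M$ is the identity. Hence the two matrices coincide on $G\cup G'$, and maximality gives $G=G'$. □

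Call an agreement *major* if $|G|>(n+r)/2$, and *minor* otherwise. By Lemma 3.1, there is at most one major agreement. Put $B(\mathcal T)=[n]\setminus G$ if $(k,G)$ is major, and $B(\mathcal T)=[n]$ if there is no major agreement. Thus $\mathcal T$ is false exactly when $B(\mathcal T)\neq\emptyset$. Define
$$\rho=\sum_{k=1}^K\min\{r,r_k-1\},\qquad\sigma=\min\Big\{2^{r+1-l},\ 2\sqrt{r/n}+2(7/12)^{l-1}\Big\},\qquad\mu=\rho+\sigma c.$$
Note that $\rho\le Kr$ and $\sigma\le1/2$.

**Lemma 3.2.** *Fix a false subspace $\mathcal T$, and let $B=B(\mathcal T)$ and $t=|B|$. The expected number of $j\in F(\mathcal T)$ such that $\omega_j$ meets $B$ is at most $\lambda_t\mu$.*

**Proof.** All the $\omega_j$ have the same law, so the expectation is unchanged if every column is sampled on the same random set $\omega$. Fix a value of $\omega$ that meets $B$. Restriction to $\omega$ is injective on each $\mathcal S_k$.

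If $\mathcal S_k|_\omega\not\subset\mathcal T|_\omega$, the intersection of these spaces has dimension at most $\min\{r,r_k-1\}$. By (G1), it contains at most that many restricted columns of $\mathcal I_k$. If $\mathcal S_k|_\omega\subset\mathcal T|_\omega$, then $r_k=r$ and $\omega\subset G$ for an agreement $(k,G)$. This agreement is minor because $\omega$ meets $B$. The expectation is therefore at most
$$\rho\lambda_t+c\sum_{G\text{ minor}}\Pr(\omega\subset G).$$
It remains to bound the last sum by $\sigma\lambda_t$.

Generate $\omega$ as an initial segment of a uniformly random ordering of the rows, and let $P$ be its first $r+1$ rows. By Lemma 3.1, the events $P\subset G$ are disjoint, and for minor $G$ each of them implies that $\omega$ meets $B$. Their total probability is thus at most $\lambda_t$. Moreover,
$$\Pr(\omega\subset G\mid P\subset G)\le\Big(\frac{|G|-r-1}{n-r-1}\Big)^{l-r-1}.\tag{3}$$
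The fraction is at most $1/2$, which gives the first term in $\sigma$.

For the second term, (3) shows that the sets with $|G|\le2\sqrt{rn}$ contribute at most $2\sqrt{r/n}\,\lambda_t$. Call the other minor sets large. If we could select $\lceil\sqrt{n/r}\rceil$ large sets, each would have more than $\sqrt{rn}$ rows outside the other selected sets, for a total of more than $n$ rows. So there are fewer than $\sqrt{n/r}$ large sets.

Each large set therefore shares fewer than $\sqrt{rn}$ rows with the other large sets and the major set together. Its remaining rows number more than $|G|/2$ and lie in $B$. Hence $\sum_{G\text{ large}}|G|\le2t$. Since $|G|/n\le7/12$, the large sets contribute at most
$$\sum_{G\text{ large}}(|G|/n)^l\le\frac{2t}n(7/12)^{l-1}\le2(7/12)^{l-1}\lambda_t.\qquad\square$$

A clustering method chooses $\mathcal T$ after seeing the samples, so Lemma 3.2 must be made uniform. We combine the sample compression method [5] with Bézout's inequality. A related count, of sign patterns of polynomials, is used for matrix completion in [11]. We identify an $n\times r$ matrix of rank $r$ with its column span.

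**Lemma 3.3.** *Let $\mathcal A$ be a $d$-dimensional affine space of complex $n\times r$ matrices, all of rank $r$. To each sequence $J$ of at most $d$ column indices one can assign a list of at most $r^d$ members of $\mathcal A$ with the following properties.*

1. *The list depends on the sampling only through the columns in $J$.*
2. *For every false $\mathbf T\in\mathcal A$, some list contains a false $\mathbf T^*$ with $F(\mathbf T)\subset F(\mathbf T^*)$.*

**Proof.** Let $\mathbf A_k$ be a basis matrix of $\mathcal S_k$. In every irreducible variety $W\subset\mathcal A$, fix a point $\mathbf T_W$ at which all the matrices
$$\mathbf T|_G,\qquad[\mathbf T\ \mathbf u_j]|_G,\qquad[\mathbf T\ \mathbf A_k],$$
over all $G$, $j$ and $k$, attain their largest rank on $W$. These are finitely many nonempty Zariski-open conditions, so such a point exists. The choice does not involve the sampling. If $W$ contains a false subspace, then $\mathbf T_W$ is false.

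Given a false $\mathbf T$, start from $W=\mathcal A$. If $F(\mathbf T)\subset F(\mathbf T_W)$, stop and put $\mathbf T^*=\mathbf T_W$. Otherwise choose $j\in F(\mathbf T)\setminus F(\mathbf T_W)$. With $\omega=\omega_j$,
$$\operatorname{rank}[\mathbf T_W\ \mathbf u_j]|_\omega=\operatorname{rank}\mathbf T_W|_\omega+1>\operatorname{rank}\mathbf T|_\omega=\operatorname{rank}[\mathbf T\ \mathbf u_j]|_\omega.$$
Take the lexicographically first nonzero minor of largest size in the leftmost matrix, and regard it as a polynomial $f$ on $\mathcal A$. It has degree at most $r$, vanishes at $\mathbf T$, and does not vanish at $\mathbf T_W$. Replace $W$ by a component of $W\cap\{f=0\}$ that contains $\mathbf T$, and repeat. The dimension drops at every step, so there are at most $d$ steps.

The polynomial $f$ is determined by $W$ and the sampled column $j$. Hence the varieties that can be reached along a given index sequence $J$ of length $i$ belong to a family determined by the columns in $J$. By induction and Bézout's inequality, this family has total degree at most $r^i$. Its points $\mathbf T_W$ form the list. □

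Let $M_k(B)$ be the number of columns of $\mathcal I_k$ with no sample in $B$. For $L\ge\log(Nn)$, define
$$\Lambda=rn+h(\mu,3rnL).$$

**Lemma 3.4.** *With probability at least $1-2e^{-L}$, every false subspace $\mathcal T$ satisfies one of the following.*

1. *$|F(\mathcal T)|\le\Lambda$.*
2. *There are an index $k$ with $r_k=r$ and a nonempty set $B$ of rows such that*
$$|F(\mathcal T)|\le M_k(B)+\lambda_{|B|}\Lambda.$$
*Moreover, $|B|\ge l-r$ unless $F(\mathcal T)\subset\mathcal I_k$.*

*For generic columns, the same holds with $\rho$ replaced by any positive number.*

**Proof.** We attach affine spaces to sets $B$ of size $t$. If $1\le t<(n-r)/2$, then for each $k$ with $r_k=r$ we take the matrices that equal $\mathbf A_k$ outside $B$. If $B=[n]$, then for each set of $r$ rows we take the matrices that equal the identity on those rows. Every false $\mathcal T$ lies in a space attached to $B(\mathcal T)$.

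For a given $t$, there are at most $(Nn)^t$ spaces, each of dimension at most $rt$. Each has at most $((N+1)r)^{rt}\le(Nn)^{rt}$ pairs consisting of a sequence $J$ and a position in its list.

Fix a space, a sequence and a position, and condition on the columns in $J$. This fixes the listed matrix $\mathbf T^*$. Suppose $B(\mathbf T^*)=B$, and apply Lemma 3.2 and Chernoff's bound to the columns outside $J$. Except with probability $e^{-3rtL}$, the number of columns that are fitted by $\mathbf T^*$ and have a sample in $B$ is at most
$$rt+h(\lambda_t\mu,3rtL)\le\lambda_t\Lambda.\tag{4}$$
Here we used $t\le n\lambda_t$. The total failure probability is at most $\sum_{t\ge1}(Nn)^{2rt}e^{-3rtL}\le2e^{-L}$.

Assume that no failure occurs, and let $\mathcal T$ be false. Among the false subspaces that fit all of $F(\mathcal T)$, choose $\mathcal T'$ with $|B(\mathcal T')|$ smallest, and put $B=B(\mathcal T')$. Apply Lemma 3.3 to $\mathcal T'$ in a space attached to $B$. The resulting $\mathbf T^*$ has $B(\mathbf T^*)\subset B$, and minimality gives equality. Thus (4) applies. If $B=[n]$, we obtain the first alternative.

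Otherwise $\mathbf T^*$ coincides with some $\mathbf A_k$ outside $B$. By (G2), a fitted column that is not in $\mathcal I_k$ has at most $r$ samples outside $B$, and so at least $l-r$ samples in $B$. In particular, all fitted columns with no sample in $B$ belong to $\mathcal I_k$. This gives the second alternative.

For generic columns, first draw $M$ independent candidates for each column and condition on them. The matrix of all candidates is almost surely in general position. Then select each column uniformly from its candidates. In Lemma 3.2, the term $\rho$ now counts candidates, each selected with probability $1/M$, so it becomes $\rho/M$. In Lemma 3.3, choose the points $\mathbf T_W$ with respect to all candidates. The rest of the proof is unchanged, and $M$ is arbitrary. □

The next theorem determines when counting fitted columns certifies a cluster.

**Theorem 3.5.** *Let $K\ge2$ and let $\mathbf U$ be in general position.*

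*(a) If $r_k=r$ and a fraction $\bar p$ of the entries of $\mathcal I_k$ is sampled, in any pattern, then a false subspace fits at least $(1-\bar p)c_k$ columns.*

*For (b) and (c), fix $0<\eta<1$ and let $n,\tau\to\infty$. Put $L=\log(Nn)$. Sample each entry independently with probability $p<1$, where $np\ge2r_K$ and $np/L\to\infty$. Put*
$$\gamma=(np-r)\log\frac1{1-p}.$$

*(b) Suppose $c\ge2\tau$ and $\gamma\le(1-\eta)\log(c/\tau)$. Then, with probability tending to one, some $r$-dimensional subspace fits at least $\tau$ columns that do not all have the same source.*

*(c) Suppose $c/\tau\to\infty$ and $\gamma\ge(1+\eta)\log(c/\tau)$. Suppose also that either $\tau\ge3r(K+2nL)$, or the columns are generic and $\tau\ge\frac32rn$. Then, with probability tending to one, every $r$-dimensional subspace that fits at least $\tau$ columns fits columns of only one source, and that source has dimension $r$.*

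**Proof.** (a) Take the row that is sampled least often in $\mathcal I_k$, and change that row of $\mathbf A_k$. Different changes give different subspaces, so one of them is false. It fits every column of $\mathcal I_k$ that misses the row.

(b) Take $k$ with $r_k=r$ and $c_k=c$, and fix $j\notin\mathcal I_k$. With probability tending to one,
$$1\le|\omega_j|-r\le(1+\eta/2)(np-r).$$
By (G2), there is a set $P\subset\omega_j$ of $r$ rows with $\mathbf u_j|_P\ne0$. Put $\mathbf x=(\mathbf A_k|_P)^{-1}\mathbf u_j|_P$ and $B=\omega_j\setminus P$. Replace each row $i\in B$ of $\mathbf A_k$ by $\mathbf U(i,j)\mathbf x^\top/\|\mathbf x\|^2$.

The resulting subspace fits column $j$ and the $M_k(B)$ columns of $\mathcal I_k$ that miss $B$. Given $\omega_j$, the number $M_k(B)$ is binomial with mean
$$c(1-p)^{|B|}\ge ce^{-(1+\eta/2)\gamma}\ge\tau(c/\tau)^{\eta/2}\ge2^{\eta/2}\tau.$$
It therefore exceeds $\tau$ with probability tending to one.

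(c) Put $l=r+\lceil(1-\eta/4)(np-r)\rceil$. Then $(l-r)/L\to\infty$, and $l\ge r_K+2$ for large $n$. With probability tending to one, every column has at least $l$ samples. Conditionally on this event we have an $l$-sampling, so Lemma 3.4 applies.

If $\tau\ge3r(K+2nL)$, we use $\mu\le Kr+1$. The first bound in (2) gives $\Lambda\le2Kr+4rnL\le\frac23\tau$. For generic columns, we take $\rho=2^{-l}$. Then $\log(1/\mu)/L\to\infty$, and the second bound in (2) gives $\Lambda=(1+o(1))rn$. In both cases $\Lambda\le\frac34\tau$ for large $n$.

Next,
$$c(1-p)^{l-r}\le ce^{-(1-\eta/4)\gamma}\le\tau(c/\tau)^{-\eta/2}=o(\tau).$$
Take a union bound under the unconditioned sampling. Except with probability $K2^ne^{-n-L}=o(1)$, all $k$ with $r_k=r$ and all $B$ with $|B|\ge l-r$ satisfy
$$M_k(B)\le h\big(c(1-p)^{l-r},\,n+L\big)=o(\tau).$$
The last step uses $n+L\le2\tau$ and the second bound in (2).

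By Lemma 3.4, a false subspace whose fitted columns do not lie in one source of dimension $r$ fits at most $(\frac34+o(1))\tau$ columns. A true subspace $\mathcal S_k$ of dimension $r$ fits exactly $\mathcal I_k$, by (G2). □

**Remark 3.1.** Parts (a) and (b) contradict Statement 2.1, even for independent generic subspaces. For (b), take $K$, $r_K$ and $\epsilon$ fixed, $c_k=n^2$ and $np=n^{2/5}$. The proof in [1] applies a completion theorem for random patterns to the columns fitted by the candidate subspace. The patterns of these selected columns need not be uniformly distributed. The examples do not affect guarantees that impose a combinatorial condition on the patterns of the fitted columns.

**Remark 3.2.** Since $\tau_0\ge\frac32rn$, part (c) covers the threshold of [1] for generic columns. If $p\to0$ and $r=o(np)$, the transition is at $np\sim\sqrt{n\log(c/\tau)}$ samples per column.

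The failure can be avoided by comparing candidates with each other. We keep the order proposed in [1], from the lowest dimension to the highest. For $k=1,\dots,K$, the *maximum-fit rule* chooses an $r_k$-dimensional subspace that fits the largest number of remaining columns. It outputs this subspace and these columns, and removes the columns.

**Theorem 3.6.** *Let $\mathbf U$ be any fixed matrix in general position, observed under an $l$-sampling with $l\ge r_K+2$. Let $0<\epsilon,\delta<1$ and $L=\log(Nn/\epsilon)$. There is a constant $C$, depending only on $\delta$, such that the maximum-fit rule outputs all the pairs $(\mathcal S_k,\mathcal I_k)$ with probability at least $1-\epsilon$ under any one of the following conditions.*

*(a) $c_k\ge r_k(4K+150nL)$ for all $k$.*

*(b) $c_k\ge Cr_kn$ for all $k$, where $l\ge\delta\log n$, $\max\{K,r_K\}\le n^{1-\delta}$ and $N/\epsilon\le n^{1/\delta}$.*

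*(c) $c_k\ge(1+\delta)K(r-1)$ for all $k$, where all dimensions equal $r\ge2$, $l\ge r+C$ and $K\ge CnL$.*

**Proof.** Let $0<\eta<1$ and $y_t=t\log(en/t)+2L$. For $t\ge n/l$ we have $y_t\le n+2L$, and for every $t\ge1$ we have $y_t\le3tL$. Hence (1) gives $y_t\le2\lambda_t(n+3nL/l)$. By the lower Chernoff bound, except with probability $Kne^{-2L}$, all $k$ and all nonempty $B$ satisfy
$$c_k-M_k(B)\ge\lambda_{|B|}\Big((1-\eta)c_k-\frac{n+3nL/l}{\eta}\Big).\tag{5}$$

Consider the first step of the rule, and put
$$\Delta=(1-\eta)c-\Lambda-\frac{n+3nL/l}{\eta}.$$
Suppose $\Delta>0$. In the first alternative of Lemma 3.4, $|F(\mathcal T)|\le c-\Delta$. In the second, (5) and $c_k\le c$ give $|F(\mathcal T)|\le c-\lambda_{|B|}\Delta$. So every false subspace satisfies
$$|F(\mathcal T)|\le c-\lambda_1\Delta<c.\tag{6}$$
A true subspace of dimension $r$ fits exactly its own source. The rule therefore removes a largest source of dimension $r$.

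We check that $\Delta>0$ in each case.

Under (a), take $\eta=1/10$. By (2), together with $\rho\le Kr$ and $\sigma\le1/2$,
$$\Delta\ge0.35c-1.1Kr-51rnL>0.$$

Under (b), we have $\sigma\le6n^{-\delta/2}$, $\rho\le rn^{1-\delta}$, $L=O(\log n)$ and $L/l=O(1)$, with constants depending on $\delta$. Take $\theta=\frac\delta4\log n$ in the definition of $h$. This gives $\Lambda\le c/4+O(rn)$ once $n$ exceeds a constant depending on $\delta$. With $\eta=1/2$, we get $\Delta>0$ for large $C$. For smaller $n$, condition (b) with large $C$ implies (a).

Under (c), we have $\rho\le K(r-1)$ and $\sigma\le2^{1-C}$. By (2),
$$\Delta\ge(1-\eta-2\sigma)c-(1+\eta)K(r-1)-6rnL/\eta.$$
This is positive if $\eta$ is first chosen small and $C$ is then chosen large.

For the later steps, group the sources that have the same dimension and the same size. Order the groups by increasing dimension, and then by decreasing size. For each group, apply the argument above, with the same $L$, to the matrix formed by that group and all later ones. These are at most $K$ matrices, all determined before sampling.

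Bound (6) remains valid when columns are removed. So the rule removes each group correctly, however it breaks ties. The total failure probability is at most $2Ke^{-L}+Kne^{-2L}\le\epsilon$. □

**Remark 3.3.** The sampling rate is $\lambda_1$. If $l-r\to\infty$ and $c/(r(K+nL))\to\infty$, we may take $\Delta=(1-o(1))c$ in (6). In this range, the false subspace in Theorem 3.5(a) loses asymptotically the fewest possible columns.

Two known obstructions show that Theorem 3.6 is nearly optimal. One is the usual parameter count (see [10]). The other is the hyperplane construction of Cohen and Gillis [3] for dictionary learning, which we embed in $\mathbb R^n$.

**Corollary 3.7.** *Let $K\ge2$, let all dimensions equal $r\ge2$, and let all sources have $c\ge r$ columns. In either of the following cases, no method recovers the sources and subspaces of every matrix in general position with probability greater than $1/2$.*

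1. *$c\le K(r-1)$, with any sampling.*
2. *$c<r(n-r)/2$, with exactly $r+2$ random samples per column.*

*Hence, for exactly $r+2$ samples per column, Theorem 3.6(a) is optimal up to a factor $O(L)$, and Theorem 3.6(b) is optimal up to a constant. Theorem 3.6(c) is optimal up to the factor $1+\delta$.*

**Proof.** For the first case, let $\mathcal V\subset\mathbb R^n$ be a uniformly random $(r+1)$-dimensional subspace. Let $\mathcal S_1,\dots,\mathcal S_K,\mathcal T_1,\dots,\mathcal T_K$ be independent uniformly random hyperplanes of $\mathcal V$. Choose a circulant array of integers $0\le m_{kk'}\le r-1$ with all row and column sums equal to $c$. Draw $m_{kk'}$ standard Gaussian columns in $\mathcal S_k\cap\mathcal T_{k'}$.

Given $\mathcal V$ and $\mathcal S_k$, any selection of columns from one intersection spans a uniformly distributed subspace of $\mathcal S_k$. Different intersections are independent. So any $r$ columns in $\mathcal S_k$ are almost surely linearly independent. Since $\mathcal S_k$ is uniformly distributed, (G1) follows. A column drawn in another $\mathcal S_{k''}$ lies outside $\mathcal S_k$, and restriction to any $r+1$ rows is injective on $\mathcal V$. This gives (G2).

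The same holds for the $\mathcal T_{k'}$. Thus one matrix has two clusterings in general position. They differ because $c\ge r$.

In the second case, one source ranges over a manifold of dimension $r(n-r+c)$, while only $(r+2)c$ of its entries are observed, which is fewer. By the constant rank theorem and Fubini's theorem, the observation map is not injective on any set of positive measure. The sources and subspaces determine $\mathbf U$ from its samples, so every method fails for almost every matrix. □

Theorem 3.6 uses the independence of the sampling and the data. The last theorem shows that without it the product $Krn$ returns, even if each source is generic on its own. We keep the grid arrangement of [3]. Missing entries allow each cell to hold about $r(n-r)/s$ columns, instead of $r-1$, when columns have $r+s$ samples.

**Theorem 3.8.** *Let $K\ge2$ and $0<\eta<1$. Let $r$, $s$ and $m$ be positive integers with*
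$$64\eta^{-1}\log(Kn)\le r\le n/6,\qquad s\le\eta r/4,\qquad m\le(1-\eta)(n-r)/s.$$
*Put $c=K(r-s)m$. Sample each of $Kc$ columns on an independent uniformly random set of $r+s$ rows. With probability at least $1-1/n$ over this pattern, there are random matrices $\mathbf U$ and $\mathbf V$ with the same sampled entries and the following properties.*

1. *Each matrix has $K$ sources of $c$ columns and is almost surely in general position. Its $K$ subspaces are independent, uniformly distributed and $r$-dimensional.*
2. *Given its subspace, the columns of any one source have a joint density on that subspace.*
3. *Every source of $\mathbf U$ shares exactly $c/K$ column indices with every source of $\mathbf V$.*

**Proof.** Divide the column indices into $K^2$ cells $(k,k')$. Divide each cell into $r-s$ groups of $m$ columns. Put $l=r+s$.

*Step 1.* We show that, with probability at least $1-1/n$, every nonempty subset $J$ of every group satisfies
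$$\Big|\bigcup_{j\in J}\omega_j\Big|\ge r+s|J|.\tag{7}$$
Let $|J|=a\ge2$. Reveal one pattern, and then reveal the $(a-1)l$ rows of the others one at a time. While fewer than $r+sa$ rows are covered, at least $\eta(n-r)$ rows are uncovered. Each draw is then new with probability at least $\eta/2$.

A violation of (7) requires fewer than $s(a-1)\le\eta l(a-1)/4$ new rows. By Chernoff's bound, its probability is at most $e^{-\eta l(a-1)/16}\le(Kn)^{-4(a-1)}$. The total failure probability is at most
$$K^2r\sum_{a\ge2}n^a(Kn)^{-4(a-1)}\le1/n.$$
From now on, fix a pattern that satisfies (7).

*Step 2.* For every group and almost every $r$-dimensional $\mathcal T$, we show that the natural map
$$\mathbb R^n\longrightarrow\bigoplus_{j\text{ in the group}}\mathbb R^{\omega_j}/\mathcal T|_{\omega_j}\tag{8}$$
is onto. For $s=1$ this is the independence criterion of [9].

Let $\mathbf H$ be a generic $sm\times n$ matrix with $s$ rows supported on each $\omega_j$. By (7) and Hall's theorem [7], $\mathbf H$ still has rank $sm$ after any $r$ columns are deleted. So $\ker\mathbf H$ projects onto any $r$ coordinates, and the same holds for a generic $r$-dimensional $\mathcal T\subset\ker\mathbf H$.

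For this $\mathcal T$, the $s$ rows attached to $j$ are a basis of the annihilator of $\mathcal T|_{\omega_j}$. Thus $\mathbf H$ represents (8), and the map is onto. Surjectivity is a Zariski-open condition among subspaces that project onto any $r$ coordinates, so it holds for almost every $\mathcal T$.

*Step 3.* Fix a cell. Let $\mathcal O$ be the Zariski-open set of pairs $(\mathcal S,\mathcal T)$ of $r$-dimensional subspaces whose restrictions to each $\omega_j$ in the cell have dimension $r$ and together span $\mathbb R^{\omega_j}$. With $j$ ranging over the cell, define
$$Z=\{(\mathcal S,\mathcal T,(\mathbf z_j)):(\mathcal S,\mathcal T)\in\mathcal O,\ \mathbf z_j\in\mathcal S|_{\omega_j}\cap\mathcal T|_{\omega_j}\},$$
$$Y=\{(\mathcal S,(\mathbf z_j)):\dim\mathcal S|_{\omega_j}=r,\ \mathbf z_j\in\mathcal S|_{\omega_j}\}.$$
Both are vector bundles over smooth irreducible bases. We claim that the map $\phi:Z\to Y$ that forgets $\mathcal T$ is a submersion almost everywhere. Its critical set is algebraic, so it is enough to find one point where it is a submersion.

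Take a generic $\mathcal T$, a generic $(r+s)$-dimensional $\mathcal V\supset\mathcal T$, and a generic $r$-dimensional $\mathcal S\subset\mathcal V$. Restriction maps $\mathcal V$ bijectively onto each $\mathbb R^{\omega_j}$, so $(\mathcal S,\mathcal T)\in\mathcal O$. Choose a basis matrix $\mathbf W$ of $\mathcal T$ whose first columns $\mathbf w_1,\dots,\mathbf w_{r-s}$ span $\mathcal S\cap\mathcal T$. If column $j$ lies in group $a(j)$, put $\mathbf z_j=\mathbf w_{a(j)}|_{\omega_j}$.

Consider the map $(\mathbf W,(\mathbf x_j))\mapsto(\mathbf W|_{\omega_j}\mathbf x_j)_j$ at the point where $\mathbf x_j$ is the $a(j)$-th unit vector. Its value is $(\mathbf z_j)$, and its derivative is
$$(\dot{\mathbf W},(\dot{\mathbf x}_j))\longmapsto\big(\dot{\mathbf w}_{a(j)}|_{\omega_j}+\mathbf W|_{\omega_j}\dot{\mathbf x}_j\big)_j.$$
Different groups involve different columns of $\dot{\mathbf W}$, so this derivative is onto by Step 2. By the implicit function theorem, every nearby tuple $(\mathbf z_j')$ is fitted by a subspace $\mathcal T'$ that depends smoothly on it and equals $\mathcal T$ at $(\mathbf z_j)$. Thus $\phi$ has a smooth local section through the chosen point. This proves the claim.

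*Step 4.* Draw $\mathcal S_1,\dots,\mathcal S_K,\mathcal T_1,\dots,\mathcal T_K$ independently and uniformly. For $j$ in cell $(k,k')$, draw an independent standard Gaussian vector $\mathbf z_j$ in $\mathcal S_k|_{\omega_j}\cap\mathcal T_{k'}|_{\omega_j}$. Let $\mathbf u_j\in\mathcal S_k$ and $\mathbf v_j\in\mathcal T_{k'}$ be its unique extensions. The sampled entries of $\mathbf U$ and $\mathbf V$ coincide, and property 3 holds.

For each cell, the triple $(\mathcal S_k,\mathcal T_{k'},(\mathbf z_j))$ has a density on $Z$. By Step 3, its image has a density on $Y$. So, given $\mathcal S_k$, the columns of the cell have a joint density. The $K$ cells of source $k$ are conditionally independent given $\mathcal S_k$. This gives property 2, and hence (G1).

Finally, a column of $\mathbf U$ outside source $k$ almost surely has no zero entry, and it is independent of $\mathcal S_k$. This gives (G2). The same arguments apply to $\mathbf V$. □

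**Remark 3.4.** Let $r/\log(Kn)\to\infty$, fix $s$, and take $m$ maximal with $\eta\to0$ slowly. Then $c=(1-o(1))\tau_0/s$. Every almost sure property of a single generic source holds in this example. So, at these sample sizes, an argument that fixes the pattern and uses only such properties and (G2) cannot remove the factor $K$. The construction needs fewer than $2r$ samples per column. It therefore does not cover the sampling range of Statement 2.1.

## 4. Numerical examples

We evaluate the bounds for $K=3$, $r_1=r_2=r_3=10$ and $\epsilon=0.01$. Each column has exactly $l$ random samples, where $l$ is the smallest value allowed by Statement 2.1, and we put $p=l/n$. The first row uses the matrix size considered in [1].

| $n$ | $c$ | $l$ | $\tau_0$ | Columns fitted by a false subspace | $\gamma$ | $\log(c/\tau_0)$ |
|---|---|---|---|---|---|---|
| $10^3$ | $6\times10^5$ | 179 | 32,703 | at least 492,600 | 33.3 | 2.91 |
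| $10^5$ | $6\times10^7$ | 235 | 3,299,703 | at least 59,859,000 | 0.53 | 2.90 |

In both rows, a false subspace exceeds $\tau_0$ by a factor of more than 15. The second row also lies below the transition of Theorem 3.5. There, the construction in part (b) changes 225 rows, and a column misses all of them with probability at least $1-235\cdot225/10^5>0.47$. The resulting subspace fits columns from two sources, and the expected number of fitted columns exceeds $8\tau_0$.

## 5. Conclusions

We have bounded the number of incomplete columns that a false subspace can fit when the data are in general position. For clusters much larger than the threshold, the counting test of [1] needs more than $\sqrt n$ samples per column to keep sources apart. The maximum-fit rule needs only $r_{\max}+2$ samples, and the number of subspaces then enters the column count additively. When the data may depend on the pattern, the rank is at least logarithmic and the number of samples is close to the rank, the number of subspaces enters multiplicatively.

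We do not know whether the logarithm in Theorem 3.6(a) can be removed when $K$ is close to $n$, or how the term $rn$ decreases for matrices in general position as $l-r$ grows. As in [1] and [10], the conditions are information-theoretic, and we do not give an efficient implementation of the maximum-fit rule.
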